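# Parallel Tempering at a Single Temperature: A Runtime Analysis in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Paixão, Pérez Heredia, Sudholt and Sutton analyzed a variant of parallel tempering in which one replica may overwrite another. They attributed its success on the quadratic function RuggedLandscape to its different temperatures. We ask whether the temperatures need to differ at all.

On their benchmark they do not. For integer barrier heights $\delta_L<\delta_G$ and a constant migration probability, two replicas at one temperature need time polynomial in the dimension $n$ and in $\delta_G$. Classical parallel tempering, which only swaps states, can need $2^{\Omega(n)}$ evaluations on such instances, for any number of replicas and any adaptive choice of temperatures.

For a constant number $\kappa$ of replicas, $\delta_G=n^{o(1)}$ and $\theta=\delta_L/\delta_G\ge\kappa/(2\kappa-1)$, we find a sharp threshold at the common inverse temperature $2\ln n/(\kappa\delta_G-\delta_L)$, and we show that the best runtime exponent is exactly $2\kappa/(\kappa-\theta)$.

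We also determine when different temperatures become necessary. If half of the function is scaled by an integer $W$, and $\delta_G\le2\delta_L$ is polylogarithmic, then a single temperature achieves polynomial cost if and only if $W=O(\log n/\log\log n)$.

## 1 Introduction

Parallel tempering runs several Metropolis chains at different temperatures and lets neighboring chains swap states [Swendsen and Wang, 1986; Geyer, 1991]. The usual explanation of its success is a division of labor: hot chains cross barriers, and cold chains keep what has been found.

Paixão et al. gave the first runtime analysis in support of this explanation. Their benchmark consists of $n/2$ independent bit pairs. Each pair has two minima, whose energies differ by $\Delta=\delta_G-\delta_L$. They showed that the Metropolis algorithm can be slow at every temperature, and gave an $O(n^2\log n)$ bound for one cold and one hot replica.

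Their algorithm departs from the classical one in a way that they regard as minor: the two directions of an exchange are accepted separately, so a state can be copied. This change raises a new question. With equal temperatures, classical parallel tempering is just a collection of independent runs, but the asymmetric algorithm is not. *What can it do without any temperature difference?*

In this paper, we show that copying and tempering overcome different obstacles. Copying separates minima of nearly equal energy, which no control of the temperatures can do efficiently on this benchmark (Theorem 1 and Corollary 1). A single replica suffices to cross a barrier, whereas progress is lost only if all replicas leave the best energy level. We turn this into a runtime bound for general integer-valued functions (Theorem 2) and show that it gives the right threshold and exponent in the range stated above (Theorem 3). Tempering becomes necessary when the barriers have sufficiently different heights (Theorems 4 and 5).

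The table gives the resulting numbers of evaluations on three instances, with the best parameters known from our results. Here $W=1$ is the original benchmark.

| Instance | No copying, any temperatures | Copying, one temperature | Copying, two temperatures |
|---|---|---|---|
| $\delta_L=100,\ \delta_G=105,\ W=1$ | $\Omega(n^{21})$ | $n^{42/11+o(1)}$ for $\kappa=2$; $n^2(\log n)^{O(1)}$ for $\kappa=\Theta(\log n)$ | $O(n^2\log n)$ |
| $\delta_L=n-1,\ \delta_G=n,\ W=1$ | $2^{\Omega(n)}$ | $O(n^9\log n)$ | $O(n^2\log n)$ |
| $\delta_L=W=\lceil\ln n\rceil,\ \delta_G=\delta_L+1$ | $n^{\Omega(\log n)}$ | $n^{\Omega(\log\log n)}$ | $O(n^2\log n)$ |

The first row uses the barrier heights from the experiments of Paixão et al. In the last row, both mechanisms are necessary.

### 1.1 Related Work

The strongest earlier lower bound for nearly equal minima on this benchmark is that of Paixão et al. For $\Delta=1/\ln n$ and constant $\delta_L$, they show that one chain at a fixed temperature needs $\Omega(n^{\delta_L+1})$ steps. Theorem 1 raises this to $n^{(1-o(1))\delta_L\ln n}$ and covers any number of chains with adaptive temperatures.

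The ratio of barrier height to energy gap is known to govern annealing in two-level systems [Huse and Fisher, 1986] and on fixed finite landscapes [Catoni, 1992]. Chen et al. [2025] proved lower bounds against adaptive temperatures for the independent set problem. Viewing a swap of states as a swap of temperatures is standard [Dupuis et al., 2012]. Using two weight scales to defeat a single temperature is an idea of Wegener [2005].

Copying good states also has a long history. It appears in parallel annealing [Azencott, 1992], in go-with-the-winners algorithms [Aldous and Vazirani, 1994], in island models [Lässig and Sudholt, 2013], and in a non-swapping form of replica exchange between gradient descent and Langevin dynamics [Dong and Tong, 2021].

Closest in spirit is the work of Cerf [1998] and François [2002]. They show that sufficiently large mutation–selection populations converge to global optima as the perturbations vanish on a fixed landscape. Rowe and Sudholt [2014] found a logarithmic population threshold for the $(1,\lambda)$ EA. Our results concern growing dimension, where we obtain matching bounds for the temperature, the runtime exponent and the tolerable spread of barriers.

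Our proofs use exponential potentials [Hajek, 1982] and multiplicative drift [Doerr and Goldberg, 2013]. They also use a potential that combines the best energy with its multiplicity, as in level-based analysis [Corus et al., 2018].

## 2 Preliminaries

Let $n$ be a large multiple of 4, and split $x\in\{0,1\}^n$ into $n/2$ consecutive pairs. Following Paixão et al., we call a pair *stable* if it is $11$, *metastable* if it is $00$, and *unstable* otherwise.

**Definition 1.** Let $1\le\delta_L<\delta_G$ and $W\ge1$ be integers, possibly depending on $n$, and let $\Delta=\delta_G-\delta_L$. Stable, metastable and unstable pairs have energy $0$, $\Delta$ and $\delta_G$, respectively. The function $\mathrm{RL}_W$ is the total energy of the first $n/4$ pairs, called *light*, plus $W$ times the total energy of the remaining pairs, called *heavy*.

This function is quadratic, its unique minimum is $1^n$, and $\mathrm{RL}_1$ is RuggedLandscape. Scaling the function is equivalent to changing the temperature, so integer parameters cover every rational ratio $\theta=\delta_L/\delta_G$. For an inverse temperature $\beta$ we write
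$$\mu=e^{-\beta\delta_G},\qquad \nu=e^{-\beta\delta_L}.$$
These are the probabilities of accepting a flip in a stable and in a metastable pair of weight one. Flips in unstable pairs are always accepted.

"With high probability" means with probability $1-o(1)$. The following fact is Markov's inequality for the stopped process.

**Lemma 1.** *Let $V_t\ge0$ be a process that is at least 1 when the optimum is first found. Suppose that $\mathrm E[V_0]\le a$ and that the conditional expected increase of $V$ in each iteration is at most $a$. Then the optimum is found within $t$ iterations with probability at most $(t+1)a$.*

## 3 MCMC Algorithms for Optimization

All algorithms keep $\kappa$ replicas, initialized independently and uniformly. An iteration has two stages.

- **Update.** Each replica $i$ proposes to flip one uniformly chosen bit. It accepts a change $c$ in energy with probability $\min\{1,e^{-\beta_ic}\}$. We call an accepted flip a *move*.
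- **Exchange.** With probability $q$, an index $i\in\{1,\dots,\kappa-1\}$ is chosen uniformly, and replicas $i$ and $i+1$ interact.

In *classical* parallel tempering, the two replicas either swap states or keep them. In *asymmetric* parallel tempering (Algorithm 3 of Paixão et al.), each is offered the other's state and accepts it independently by its own Metropolis rule. The *isothermal process* is the asymmetric algorithm with $\kappa\ge2$ and $\beta_1=\dots=\beta_\kappa=\beta$.

The *runtime* is the number of iterations until some replica is optimal. Running $t$ iterations costs $\kappa(t+1)$ evaluations. We write $M$ for the minimum energy among the replicas and $N$ for the number of replicas attaining it.

**Lemma 2.** *On an integer-valued function, the exchange stage of the isothermal process preserves $M$ and does not decrease $N$. If $N<\kappa$, it increases $N$ with probability at least*
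$$\sigma:=q(1-e^{-\beta})/(\kappa-1).$$

*Proof.* States of equal energy are swapped. Otherwise the better state is accepted with certainty, and the worse one is rejected with probability at least $1-e^{-\beta}$. If $N<\kappa$, there are two adjacent replicas of which exactly one has energy $M$. ∎

In Lemma 4 and Theorem 2 we observe the replicas just after the update stages. A *step* is then an exchange stage followed by an update stage.

## 4 Runtime Analysis

### 4.1 Tempering without Copying

Call an algorithm *copy-free* if it runs $\kappa$ Metropolis chains whose inverse temperatures, all nonnegative, are chosen before each update stage as arbitrary randomized functions of the joint history. Simulated annealing and simulated tempering are copy-free. So is classical parallel tempering, as one sees by following the states through the swaps.

**Theorem 1.** *Let $1\le r\le\delta_G/\Delta$. A copy-free algorithm optimizes $\mathrm{RL}_W$ within $t$ iterations with probability at most*
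$$\kappa(t+1)\left((9r/n)^r+(3/4)^{n/8}\right).$$

*Proof.* Fix one chain. Let $k$ and $u$ count its metastable and unstable light pairs, and put $\varphi=2^{-k}(3/4)^u$. Initially $\mathrm E[\varphi]=(3/4)^{n/4}$, and $\varphi=1$ at the optimum.

The two flips in an unstable light pair multiply $\varphi$ by $4/3$ and $2/3$, so their contributions to the drift cancel. A move in a metastable light pair multiplies $\varphi$ by $3/2$, and a move in a stable light pair multiplies it by $3/4$. With $\xi=e^{-\beta\Delta}$ for the current $\beta$, the drift is therefore
$$\frac{\varphi\,\nu}{n}\left(k-\frac{(n/4-k-u)\,\xi}{2}\right).$$

If $k+u>n/8$, this is at most $\varphi\le(3/4)^{n/8}$. Otherwise it is positive only if $\xi<16k/n$. Since $\nu=\xi^{\delta_G/\Delta-1}\le\xi^{r-1}$, it is then at most
$$2^{-k}\left(\frac{16k}{n}\right)^r\le\left(\frac{16r}{en\ln2}\right)^r\le\left(\frac{9r}{n}\right)^r.$$
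These bounds hold for every $\beta$. Lemma 1 and a union bound over the chains complete the proof. ∎

Thus constant success probability requires $\Omega(n^{1/(1-\theta)})$ evaluations if $\theta$ is constant, and superpolynomially many if $\theta\to1$. If $\delta_G/\Delta\ge n/18$, it requires $2^{\Omega(n)}$. The proof does not use integrality, so it also applies to $\Delta=1/\ln n$.

### 4.2 Lower Bounds at a Single Temperature

We first show that no number of replicas compensates for a very high temperature.

**Lemma 3.** *Let $W,\beta,q,\kappa$ be arbitrary. Put $\ell=n(\mu/4)^\kappa/(2\kappa)$ if $\kappa<1+32/\mu$, and $\ell=\mu n/16$ otherwise. The isothermal process optimizes $\mathrm{RL}_W$ within $t$ iterations with probability at most $4\kappa(t+1)2^{-\ell}$.*

*Proof.* Let $y_i$ count the light pairs of replica $i$ that are not stable. An update lowers $y_i$ by one with probability at most $y_i/n$. If $y_i\le n/8$, it raises $y_i$ by one with probability at least $\mu/4$. Initially $\mathrm E[2^{-y_i}]=(5/8)^{n/4}\le2^{-\ell}$.

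In the first case, let $Y=\min_iy_i$ and $V=2^{-Y}$. Exchanges cannot lower $Y$. If $Y\le\ell$, the update stage lowers $Y$ with probability at most $\kappa Y/n$. It raises $Y$ with probability at least $(\mu/4)^\kappa$, because it suffices that every $y_i\le Y+1$ increases. The drift of $V$ is then at most
$$V\left(\kappa Y/n-(\mu/4)^\kappa/2\right)\le0.$$
If $Y>\ell$, the drift is at most $2^{-\ell}$.

In the second case, let $V=\sum_i2^{-y_i}$. The update stage multiplies a term with $y_i\le\ell$ by at most $1+y_i/n-\mu/8\le1-\mu/16$ in expectation. Every other term is at most $2\cdot2^{-\ell}$ after this stage. Each replica takes part in the exchange with probability at most $2/(\kappa-1)\le\mu/16$, and then gains at most one copy. So the exchange stage multiplies $V$ by at most $1+\mu/16$ in expectation, and the total drift is at most $4\kappa2^{-\ell}$.

Lemma 1 applies in both cases. ∎

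The sharp threshold needs a finer argument. A replica that starts to repair a metastable pair is usually overwritten before it can finish. It survives only if it finishes quickly or if all its competitors get worse too.

**Lemma 4.** *Let $\kappa\ge2$, $q\in(0,1)$ and $0<\eta<1/(12\kappa)$ be constants. Suppose that $\delta_G=n^{o(1)}$ and $\mu\le n^{-1/(2\kappa)}$. Put $b=\lceil n^\eta\rceil$ and*
$$\chi=b^{\kappa+7}\,\frac{\nu}{n}\left(\mu^{\kappa-1}+\frac1n\right)-\frac{\mu^\kappa}{b^2}.$$
*If $t\le e^{\sqrt b}$ and $t\chi\le1$, then with high probability the runtime of the isothermal process on $\mathrm{RL}_1$ exceeds $t$.*

*Proof.* Write $f=\mathrm{RL}_1$. For a state with $k$ metastable and $u$ unstable pairs, let $z=3k+u$, so that $f\le\delta_Gz$. Let $Z$ be the minimum of $z$ over the replicas. A step lowers $Z$ by at most 2.

A state of energy at most $b^3$ has at most $b^3$ pairs that are not stable. Its update is therefore a move with probability at most
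$$p:=\mu+2b^3/n,$$
and our assumptions give $b^3p=o(1)$. They also give $\beta\ge\ln n/(2\kappa\delta_G)$, and hence $1-e^{-\beta}\ge n^{-o(1)}$. Call the ensemble *flat* if all replicas have the same energy.

**Reaching a flat ensemble.** We claim that if $M\le\delta_Gb^2$, then the ensemble is flat after one of the next $b-1$ steps, except with probability at most $e^{-b^{2/3}}$.

A *sweep* consists of $2\kappa-2$ steps that perform exchanges at the indices $1,\dots,\kappa-1,\kappa-1,\dots,1$, and in which the uniform random numbers for the exchange tests all exceed $e^{-\beta}$. It has probability at least $n^{-o(1)}$, independently of the past and of the randomness in the updates. Each exchange in a sweep replaces both energies by their minimum, so a sweep without moves ends flat.

A move changes an energy by at most $\delta_G$. Hence any sweep within the $b-1$ steps, with or without moves, leaves all energies at most $\delta_G(b^2+b+2\kappa)\le b^3$. A second sweep directly after it contains no move with probability $1-o(1)$. Thus each block of $4\kappa$ steps produces a flat ensemble with conditional probability at least $n^{-o(1)}$. The claim follows by considering $\lfloor(b-1)/(4\kappa)\rfloor$ blocks.

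**Rounds.** Start from a flat ensemble with $Z<b^2$ and with $U$ unstable pairs in total. A *round* lasts until the ensemble is next flat, and is *aborted* if this does not happen within $b$ steps. All energies in a round are at most $b^3$. Let $Z'$ be the final value of $Z$, and let $\lambda=1/(2b)$. Put $\Xi=e^{-\lambda(Z'-Z)}$, or $\Xi=0$ if the round is aborted. Then $\Xi\le e$. We will show that
$$\mathrm E[\Xi]\le1+\chi.\tag{1}$$

An *attempt* is a move in a metastable pair. A *resolution* is a move in an unstable pair that has not changed since the round began, where states are traced back through exchanges. The round has at most $\kappa b$ updates. Given all earlier updates, each is

- a move with probability at most $p$;
- a downhill move with probability at most $2b^3/n$;
- an attempt with probability at most $2b^3\nu/n$;
- a resolution with probability at most $2U/n$.

If the round is not aborted and $Z'<Z$, then one of the following occurs.

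- (A) The round contains exactly one move, which is a resolution.
- (B) It contains a resolution and another move.
- (C) It contains an attempt, together with either a downhill move or $\kappa-1$ further moves.

To see this, note that without attempts and resolutions, only initially stable pairs change along any line of ancestry. Then $z$ cannot end below its initial value. The only other case not listed is a round with at most $\kappa-1$ moves, all uphill. Each such move lowers $N$ by at most one, so by Lemma 2 the initial energy is never lost. All final states have this energy and thus have no move in their ancestry. Again $Z'\ge Z$.

Union bounds over the updates involved give
$$\Pr(B)\le(\kappa b)^2p\,\frac{2U}{n}=o(\lambda U/n)$$
and
$$\Pr(C)\le(\kappa b)^\kappa\,\frac{2b^3\nu}{n}\left(\frac{2b^3}{n}+p^{\kappa-1}\right)=O\!\left(b^{\kappa+6}\,\frac\nu n\left(\mu^{\kappa-1}+\frac1n\right)\right).$$

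In case (A), the move occurs in the first step, since otherwise the round ends there. There are $2U$ possible flips, each proposed with probability $1/n$. Given any one of them, with probability $1-o(1)$ there is no other move and the round is not aborted. The resulting state is the unique best one, so the round ends with $\kappa$ copies of it. Half of these flips create a stable pair and give $Z'\ge Z-1$. The other half create a metastable pair and give $Z'\ge Z+2$. Hence these rounds contribute at most
$$\frac Un\left(e^\lambda-1-(1-o(1))(1-e^{-2\lambda})\right)=-(1-o(1))\frac{\lambda U}{n}$$
to $\mathrm E[\Xi-1]$. This cancels the contribution of (B), which is at most $e\Pr(B)$.

Finally, with probability at least $(\mu/2)^\kappa$, every replica makes a move in a stable pair in the first step. The round then ends with $Z'=Z+1$. This contributes at most $-(1-e^{-\lambda})(\mu/2)^\kappa\le-\mu^\kappa/b^2$. Case (C) contributes at most $e\Pr(C)$, and all remaining outcomes have $\Xi\le1$. This proves (1).

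**Reaching the optimum.** With high probability, $Z=\Omega(n)$ at the start. To find the optimum by time $t$, the process must then pass through a time $t_0\le t$ with $b^2-2\le Z<b^2$, after which $Z$ stays below $b^2$ until it reaches 0.

Fix $t_0$. Except with probability $e^{-b^{2/3}}$, a flat ensemble with $Z\ge b^2-2b-2$ is reached within $b$ steps. From there, split the run into rounds, and let $Z_j$ be the value of $Z$ after $j$ rounds. Let $\chi^+=\max\{\chi,0\}$. By (1), the process $(1+\chi^+)^{-j}e^{-\lambda Z_j}$ is a supermartingale if we set it to zero once a round is aborted or $Z_j\ge b^2$.

A round that finds the optimum must start with $Z\le2b$. By the maximal inequality, the probability of success from $t_0$ is at most
$$(1+\chi^+)^te^{-\lambda(b^2-4b-2)}+(t+1)e^{-b^{2/3}}\le e^{4-b/2}+(t+1)e^{-b^{2/3}}.$$
Summing over $t_0\le t\le e^{\sqrt b}$ gives $o(1)$. ∎

### 4.3 Upper Bounds at a Single Temperature

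The next theorem is not specific to the benchmark. It says that the isothermal process inherits a single chain's chance of improvement, while the chain's risk of worsening is essentially raised to the power $\kappa$.

**Theorem 2.** *Let $f:\{0,1\}^n\to\{0,\dots,R\}$ have minimum 0, and let a flip change $f$ by at most $D\ge1$. Let $\beta,\gamma>0$ and $q\in(0,1)$. Suppose that a Metropolis chain at inverse temperature $\beta$, started in any state of energy $h\ge1$,*

1. *increases its energy in one update with probability at most $p(h)$, where $p$ is positive and nondecreasing on the positive integers;*
2. *reaches an energy below $h$ within $d$ updates with probability at least $\gamma h$.*

*Put $\rho(h)=4\kappa p(h)/\sigma$ and $\gamma'=(1-q)^d\gamma$. Suppose that for all $h\ge1$,*
$$\rho(h)\le\frac1{4D}\qquad\text{and}\qquad 8dD\,\rho(h+dD)^\kappa\le\gamma'h.\tag{2}$$
*Then, from any initial states, the isothermal process has runtime at most $1+d\lceil(6/\gamma')\ln(2Rn)\rceil$ with probability at least $1-1/n$.*

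*Proof.* Let
$$\Phi=M+2D\rho(M)^N$$
until the optimum is found, and let $\Phi=0$ afterwards. Since $N\ge1$, we have $M\le\Phi\le M+1/2$ before the optimum is found.

Consider one step, and write $\rho=\rho(M)$. Let $M'$ and $\Phi'$ be the new values of $M$ and $\Phi$. Let $N'$ be the number of replicas whose new energy is at most the old value $M$. Then
$$\Phi'\le M+2D\rho^{N'}-\tfrac12\mathbf 1[M'<M].\tag{3}$$
Indeed, if $M'=M$, this is an equality. If $M'<M$, then $\Phi'\le M-1/2$. If $M'>M$, then $N'=0$ and $\Phi'\le M+D+1/2\le M+2D$.

If $N<\kappa$, Lemma 2 shows that the exchange stage multiplies $\rho^N$ by at most $1-\sigma(1-\rho)\le e^{-\sigma/4}$ in expectation. In the update stage, each replica of energy $M$ moves uphill independently with probability at most $p(M)$. This costs a factor of at most $(1+p(M)/\rho)^\kappa\le e^{\sigma/4}\le2$. Treating $N<\kappa$ and $N=\kappa$ separately, we obtain $\mathrm E[\rho^{N'}]\le\rho^N+\rho^\kappa$. With (3), this gives
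$$\mathrm E[\Phi'-\Phi]\le2D\rho(M)^\kappa-\tfrac12\Pr(M'<M).\tag{4}$$

Now consider $d$ steps starting with $M=h$. Throughout them, $M\le h+dD$. With probability $(1-q)^d$ they contain no exchange, and then a best replica is an ordinary Metropolis chain. So $M$ decreases in at least one of these steps with probability at least $\gamma'h$. Summing (4) and using (2), the expected change of $\Phi$ is at most
$$\gamma'h/4-\gamma'h/2\le-\gamma'\Phi/6.$$
After the first update stage and $j$ such blocks, $\mathrm E[\Phi]\le2Re^{-j\gamma'/6}$. Markov's inequality completes the proof. ∎

For $\mathrm{RL}_W$ we may take
$$D=W\delta_G,\qquad R=nD/2,\qquad d=2,\qquad \gamma=\frac{\nu^W}{Dn^2}.$$
Indeed, a state of energy $h$ with an unstable pair improves in one update with probability at least $2/n\ge\gamma h$. Any other state of energy $h$ has at least $h/D$ metastable pairs. Each of these is made stable in two updates with probability at least $2\nu^W/n^2$, and these events are disjoint. The choice $p(h)=\nu$ is always admissible.

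For constant $q$, Theorem 2 therefore gives runtime
$$O\!\left(Dn^2\nu^{-W}\log(nD)\right)\tag{5}$$
with high probability, provided that for all $h\ge1$,
$$\rho(h)\le\frac1{4D}\qquad\text{and}\qquad\rho(h+2D)^\kappa\le\frac{(1-q)^2\,h\,\nu^W}{16D^2n^2}.\tag{6}$$
We will also use that $1-e^{-\beta}\ge1/(2\delta_G)$ whenever $\beta\ge1/\delta_G$.

**Corollary 1.** *Let $q\in(0,1)$ be constant. For all integers $1\le\delta_L<\delta_G$, two replicas at a suitable common temperature optimize $\mathrm{RL}_1$ in $O(\delta_G^5n^4\log(n\delta_G))$ iterations with high probability.*

*Proof.* Choose $\beta$ so that $\nu=c/(\delta_G^4n^2)$, for a small constant $c=c(q)>0$. With $p(h)=\nu$ we have $\rho\le16\delta_G\nu/q$. Hence (6) holds, and (5) gives the bound. ∎

For $\delta_L=n-1$ and $\delta_G=n$, this is an exponential separation from every copy-free algorithm.

### 4.4 The Threshold Temperature

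**Theorem 3.** *Let $\kappa\ge2$, $q\in(0,1)$ and $\varepsilon\in(0,1/2)$ be constants. Let $\delta_G=n^{o(1)}$ and $\theta=\delta_L/\delta_G$, and put*
$$\beta^*=\frac{2\ln n}{\kappa\delta_G-\delta_L}.$$
*With high probability, the runtime of the isothermal process on $\mathrm{RL}_1$ is*

- *(a) at least $\exp(n^{\Omega(1)})$, if $\beta\le(1-\varepsilon)\beta^*$;*
- *(b) $O(\delta_Gn^2e^{\beta\delta_L}\log n)$, if $\beta\ge(1+\varepsilon)\beta^*$ and $\theta\ge\kappa/(2\kappa-1)$;*
- *(c) at least $n^{2\kappa/(\kappa-\theta)-\varepsilon}$, for every $\beta$.*

*Proof.* (a) If $\mu^\kappa\ge n^{-1/2}$, then Lemma 3 applies with $\ell=\Omega(\sqrt n)$. Otherwise we use Lemma 4. The bound on $\beta$ says that $\nu/\mu^\kappa\le n^{2-2\varepsilon}$. Since $\kappa\delta_G-\delta_L\ge2\Delta$, it also gives $\nu/\mu=e^{\beta\Delta}\le n^{1-\varepsilon}$. Hence
$$\chi\le\mu^\kappa\left(2b^{\kappa+7}n^{-\varepsilon}-b^{-2}\right),$$
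which is negative if we choose $\eta<\varepsilon/(\kappa+9)$. We may therefore take $t=\lfloor e^{\sqrt b}\rfloor$.

(b) The bound on $\beta$ gives $\mu^\kappa\le\nu n^{-2-2\varepsilon}$ and $\sigma\ge n^{-o(1)}$. The condition on $\theta$ is equivalent to $2\theta(\kappa-1)\ge\kappa-\theta$, so it yields $\nu^{\kappa-1}\le n^{-1-\varepsilon}$.

A state of energy $h$ has at most $h$ metastable pairs, so we may take $p(h)=\min\{\nu,\ \mu+2h\nu/n\}$. Then $\rho(h)\le n^{o(1)}\nu\le1/(4\delta_G)$. Moreover, $\min\{\nu,\mu+a\}^\kappa\le2^\kappa(\mu^\kappa+a\nu^{\kappa-1})$ for every $a\ge0$. Consequently,
$$\rho(h+2\delta_G)^\kappa\le n^{o(1)}\left(\mu^\kappa+\frac{h\nu^\kappa}{n}\right)\le h\,\nu\,n^{-2-\varepsilon+o(1)}.$$
Thus (6) holds, and (5) gives the claim.

(c) Let $\varepsilon'=\varepsilon/4$. By (a), we may assume that $\beta\ge(1-\varepsilon')\beta^*$. Then $\mu\le n^{-2(1-\varepsilon')/\kappa}$, so Lemma 4 applies and $\mu^{\kappa-1}\le n^{-1+\varepsilon'}$. Also $\nu\le n^{2\varepsilon'-2\theta/(\kappa-\theta)}$. For $\eta<\varepsilon'/(\kappa+7)$ we obtain
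$$\chi\le2b^{\kappa+7}n^{3\varepsilon'-2\kappa/(\kappa-\theta)}\le n^{\varepsilon-2\kappa/(\kappa-\theta)},$$
and Lemma 4 gives the claim. ∎

At $\beta=(1+\varepsilon)\beta^*$, the bound in (b) is at most $n^{2\kappa/(\kappa-\theta)+2\varepsilon+o(1)}$. So for $\theta\ge\kappa/(2\kappa-1)$, the best exponent is exactly $2\kappa/(\kappa-\theta)$, which is always below 4. This range of $\theta$ is precisely the one in which that exponent is at most the exponent $1/(1-\theta)$ of the copy-free lower bound. It includes $\theta\ge2/3$ for every $\kappa$.

### 4.5 When Different Temperatures Are Necessary

A single temperature must be low enough to protect the light pairs and high enough to repair the heavy ones. The next theorem determines when both are possible.

**Theorem 4.** *Consider the isothermal process on $\mathrm{RL}_W$.*

- *(a) Let $\delta_G\le2\delta_L$. For all $\beta$, $q$ and $\kappa$, the optimum is found within $t$ iterations with probability at most*
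$$\kappa(t+1)\left((\ln n)^{-W/4}+e^{-\sqrt n}\right).$$
- *(b) Let $q\in(0,1)$ be constant and $W,\delta_G\le(\ln n)^{O(1)}$. With $\kappa=\lceil3W\ln n\rceil$ and a suitable $\beta$, the optimum is found in $n^2(\ln n)^{O(W)}$ evaluations with high probability.*

*In particular, if $\delta_G\le2\delta_L$ is polylogarithmic, a single temperature can achieve polynomial cost if and only if $W=O(\log n/\log\log n)$.*

*Proof.* (a) Suppose first that $\beta\delta_G\ge\frac12\ln\ln n$. An initial state lacks a metastable heavy pair with probability $(3/4)^{n/4}$. If all initial states have one, then finding the optimum requires a move in such a pair. Each update is such a move with probability at most $e^{-\beta W\delta_L}\le(\ln n)^{-W/4}$. A union bound gives the claim.

Otherwise $\mu>(\ln n)^{-1/2}$, and we apply Lemma 3. If $\kappa<1+32/\mu$, then
$$(\mu/4)^\kappa\ge\exp\left(-O(\sqrt{\ln n}\,\ln\ln n)\right)=n^{-o(1)}.$$
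Thus $\ell\ge n^{1-o(1)}$ in both cases of the lemma, uniformly in the parameters.

(b) Choose $\beta$ so that $\nu=(\ln n)^{-A}$, and take $p(h)=\nu$. Then $\rho\le8\kappa^2\delta_G\nu/q$. Since $\kappa$ and $D$ are polylogarithmic, a sufficiently large constant $A$ ensures that $\rho\le1/(4D)$. It follows that $\rho^\kappa\le4^{-3W\ln n}\le n^{-4W}$. The right-hand side of the second condition in (6) is at least $n^{-W-2-o(1)}$, so (6) holds. Multiplying (5) by $\kappa$ gives the claim. ∎

Two temperatures remove the exponential dependence on $W$. The following argument adapts Theorem 5 of Paixão et al. We include it because their proof bounds the probability of a worsening migration by $e^{-\beta_1\delta_L}$, whereas such a migration may raise the energy by only $\Delta<\delta_L$.

**Theorem 5.** *Let $W\delta_G\le n$ and let $q\in(0,1)$ be constant. Asymmetric parallel tempering with $\kappa=2$, $\beta_1\ge3\ln n$ and $\beta_2\le1/(W\delta_G)$ optimizes $\mathrm{RL}_W$ in $O(n^2\log n)$ iterations with high probability.*

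*Proof.* Energies are integers, so the cold replica accepts a worsening with probability at most $2n^{-3}$ per iteration. Over $O(n^2\log n)$ iterations, the run therefore agrees with high probability with the process in which the cold replica rejects all worsenings. We analyze that process.

Let $X\le n^2$ be the energy of the cold replica, and consider three iterations. With probability $q$, the first contains an exchange. After it, either $X$ has dropped by at least $1\ge X/n^2$, or the hot replica holds a state of energy $X$.

In the latter case, fix a pair of that state which is not stable. With probability $\Omega(n^{-2})$, the hot replica makes this pair stable in the next one or two updates, and the next exchange comes immediately afterwards. The cold energy then falls by at least the contribution of this pair. These events are disjoint for different pairs, and the contributions sum to $X$.

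Hence the expected decrease over three iterations is $\Omega(X/n^2)$. After $Cn^2\ln n$ iterations, for a large constant $C$, we have $\mathrm E[X]\le1/n$. Markov's inequality completes the proof. ∎

## 5 Conclusions

Allowing one replica to overwrite another changes the power of parallel tempering substantially. On RuggedLandscape with nearly equal minima, copying alone gives polynomial runtime for polynomially bounded integer parameters, while tempering alone does not. Different temperatures become essential when the barriers lie on different scales. For polylogarithmic $\delta_G\le2\delta_L$, this happens exactly when the ratio of the scales is no longer $O(\log n/\log\log n)$.

Two restrictions suggest further work. For $\theta<\kappa/(2\kappa-1)$, we have proved only the negative side of the threshold in Theorem 3. In addition, Theorem 4(a) uses the fact that the algorithm performs at most one exchange per iteration. Exchanging along all adjacent pairs at once might allow a larger spread of barriers.
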